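\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spn}{span}

\title{Hilbert--Galerkin Neural Operators for HJB Equations\\ without Classical Solutions}
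\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, de Feo, Hebner and Sirignano proved that Hilbert--Galerkin Neural Operators (HGNOs) solve fully nonlinear PDEs on a Hilbert space up to an arbitrarily small $L^2(\mu)$ residual. Their theorem requires a classical solution, and a consistency condition linking that solution to the basis. We remove both hypotheses for Hamilton--Jacobi--Bellman equations with Lipschitz dynamics, a compact control set and an arbitrary $C_0$-semigroup. The value function, which need not be differentiable, is a limit of HGNOs whose residuals tend to zero in $L^2(\mu)$, for every measure $\mu$ with enough moments. The noise may be degenerate. It may be controlled if it depends on the state through finitely many regular linear functionals, and it may depend on the whole state if it is uncontrolled. For general equations with a classical solution, we show that the consistency condition can be replaced by the requirement that the basis span a core for the unbounded operator, and that this requirement is necessary.
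\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Model problem}
\paragraph{PDEs on Hilbert spaces.}
Let $L$ be a closed, densely defined operator on a separable real Hilbert space $H$. We study the equation
\begin{equation}\label{eq:PDE}
\cF v(x):=\ip{LDv(x)}{x}+F(x,v(x),Dv(x),D^2v(x))=0,\qquad x\in H.
\end{equation}
The leading example is the Hamilton--Jacobi--Bellman (HJB) equation of a controlled evolution equation with generator $A$, for which $L=A^*$.

\paragraph{Neural operators.}
Fix an orthonormal basis $\{e_i\}\subset D(L)$, and let $P_d$ be the projection onto its first $d$ vectors. An HGNO is a neural network applied to the first $d$ coordinates of $x$ \cite{Castro,CFHS}. Cohen, de Feo, Hebner and Sirignano \cite{CFHS} train an HGNO $w$ by minimizing $\|\cF w\|_{L^2(\mu)}$. Their main theorem \cite[Theorem 4.1]{CFHS} shows that some HGNO close to the solution makes this loss small. Besides continuity and growth conditions, it has two hypotheses.
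\begin{enumerate}
\item[(H1)] There is a \emph{classical solution}: $v\in C^2(H)$, $LDv\in C(H;H)$ and $\cF v=0$.
\item[(H2)] As $d\to\infty$, $\ip{L[Dv(x)-P_dDv(P_dx)]}{x}\to0$, in $L^2(\mu)$ or on the compact set of interest.
\end{enumerate}
The first fails for the simplest control problems (Remark \ref{rem:sup}). The second involves the unknown solution and is verified case by case.

\paragraph{Contributions.}
\begin{enumerate}
\item For two large classes of HJB equations, one of them fully nonlinear and of second order, we obtain the $L^2(\mu)$ residual bound with neither (H1) nor (H2) (Theorem \ref{th:main}). The target is the value function, on which no regularity is imposed. This is our main result.
\item For general $F$ and classical solutions, we replace (H2) by a necessary and sufficient condition on the basis alone (Theorem \ref{th:classical}). Bases satisfying it exist for every $L$.
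\end{enumerate}
Like \cite[Theorem 4.1]{CFHS}, these are statements about expressivity. We give no rates and do not study training.

\subsection{Motivation and examples}
Theorem \ref{th:main} covers the following problems, with Lipschitz coefficients and a compact control set.
\begin{example}[PDEs and SPDEs]
Controlled heat, wave and transport equations are covered in three cases: without noise, with state-independent noise of controlled intensity, and with uncontrolled multiplicative noise.
\end{example}
\begin{example}[Delay equations with controlled volatility]
Lift a stochastic delay equation to $H=\R^n\times L^2(-1,0;\R^n)$, as in \cite{dFFS}. Suppose that its volatility is $\sigma_0\big(y_t,\int_{-1}^0a(\xi)y_{t+\xi}\,d\xi,u_t\big)$, with $a\in W^{1,2}$ and $a(-1)=0$. The volatility then depends on the state through finitely many elements of $D(A^*)$.
\end{example}
\begin{example}[Finite dimensions]
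For $H=\R^n$ there is no structural restriction on the noise. We have not found the result in the literature even in this case, where the equation may be degenerate and $\mu$ may charge the set on which the value function is not differentiable.
\end{example}

\subsection{Literature review}
\paragraph{Neural approximation.}
The theorem of \cite{CFHS} extends a finite-dimensional result for smooth solutions \cite{SS}, and both rest on \cite{Hornik}. An extension beyond classical solutions is suggested, without proof, in \cite[Remark 4.2]{CFHS}. Since then, de Feo \cite{dF} has extended universal approximation of differentiable maps and their derivatives to Banach spaces and to every order. Hebner et al.\ \cite{HCFS} apply the method to partially observed control, a setting outside our assumptions. They approximate the value function uniformly on compact sets, and bound the value error by the residual along trajectories. In finite dimensions, convergence of residual methods is studied in \cite{Nakano}. A small residual alone need not select the value function \cite{Jimenez}, so it matters that our HGNOs are also close to it.

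\paragraph{Smoothing of generalized solutions.}
Classical solutions of degenerate HJB equations on $H$ are rarely available; see \cite{FGS,dFSW} for the known regularity. Mild solutions of semilinear equations are approximated by classical solutions of perturbed equations in \cite[Chapter 4]{FGS}, under smoothing hypotheses on the transition semigroup. For linear equations, such approximations are the subject of core theorems \cite{DPR,GNR}. For degenerate Bellman equations, Krylov's method of shaking the coefficients \cite{Krylov00} produces smooth subsolutions. This bounds the residual on one side, whereas the loss involves both.

\subsection{Our contributions}
\paragraph{Unbounded operators (Sections \ref{sec:UAT} and \ref{sec:classical}).}
A network that sees $P_dx$ can apply any matrix to it. We may therefore replace $P_d$ by finite-rank operators adapted to $L$. This removes (H2). When $L=A^*$, the operators can be chosen to almost commute with $A$.

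\paragraph{Value functions (Section \ref{sec:control}).}
Regularizing a value function leaves a large residual near its kinks. We move the kinks away from $\mu$ by a small random translation. With Lipschitz noise, the resulting error in the second-order term is of order one. We make it small by first applying a resolvent over a short time $t$, which gains a factor $\sqrt t$.

Several tools are borrowed: Lasry--Lions regularization \cite{LL}, the jet calculus of sup-convolutions \cite{CIL}, the Barles--Souganidis argument \cite{BS}, Arveson's construction of quasicentral approximate units \cite{Arveson}, and a form of Ilmanen's insertion lemma \cite{Bernard,KK}.

\section{The analytic framework}
We write $\jb x=1+|x|$, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The space of bounded uniformly continuous functions on $H$ is $UC_b$, and $C^{1,1}_b$ consists of the bounded functions with Lipschitz gradient. Constants $C$ may change from line to line.

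\subsection{Hilbert--Galerkin Neural Operators}
Fix a nonconstant activation in $C_b^2(\R)$. An HGNO is a function $x\mapsto f(\ip x{e_1},\dots,\ip x{e_d})$, where $f$ is a network with one hidden layer. The existence statements below then hold for any larger class. We use \cite[Theorem 4]{Hornik}: for every finite measure $\nu$ on $\R^d$, these networks approximate every function in $C_b^2(\R^d)$, together with its derivatives up to order two, in $L^2(\nu)$.

\begin{definition}
An orthonormal basis $\{e_i\}\subset D(L)$ is a \emph{core basis} if its span is dense in $D(L)$ for the graph norm. A \emph{cylindrical function} is a function $f(\ip x{p_1},\dots,\ip x{p_n})$ with $f\in C_b^3(\R^n)$ and $p_j\in D(L)$.
\end{definition}

\subsection{Optimal control of deterministic and stochastic evolution equations}
Let $A$ generate a $C_0$-semigroup on $H$. Let $W^Q$ be a Wiener process with trace-class covariance $Q$ on a separable Hilbert space $\Xi$. Consider mild solutions $X=X^{x,u}$ of
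\[
dX_s=[AX_s+b(X_s,u_s)]\,ds+\sigma(X_s,u_s)\,dW^Q_s,\qquad X_0=x,
\]
and the value function
\[
V(x)=\inf_u\E\int_0^\infty e^{-\gamma s}l(X_s,u_s)\,ds.
\]
The infimum runs over all generalized reference probability spaces and all progressively measurable $U$-valued controls. We put $\Sigma=\sigma Q^{1/2}$ and write the noise as $\Sigma\,dW$, with $W$ cylindrical. The HJB equation is \eqref{eq:PDE} with $L=A^*$ and
\begin{equation}\label{eq:HJB}
F(x,r,p,Z)=-\gamma r+\inf_{u\in U}\Big\{\ip p{b(x,u)}+\tfrac12\Tr[\Sigma(x,u)^*Z\Sigma(x,u)]+l(x,u)\Big\}.
\end{equation}

\begin{assumption}\label{ass}
The set $U$ is a compact metric space, and $b:H\times U\to H$, $\sigma:H\times U\to\mathcal L(\Xi;H)$ and $l:H\times U\to\R$ are continuous. Uniformly in $u$, the maps $b,\sigma$ are Lipschitz in $x$, the function $l$ is uniformly continuous in $x$ on bounded sets, and $|l|\le C\jb x^m$. Finally, $\gamma>0$ and, for some $m'>m$,
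\begin{equation}\label{eq:gamma}
\sup_u\E\int_0^\infty e^{-\gamma s}\jb{X_s^{x,u}}^{m'}ds\le C\jb x^{m'}.
\end{equation}
\end{assumption}
The conditions on the coefficients are those of \cite[Section 5]{CFHS}. Condition \eqref{eq:gamma} holds for all large $\gamma$. If $l$ is bounded, it holds for every $\gamma>0$, by Jensen's inequality with $m'$ small.

We use the standard moment bounds for $X$, and the following consequences of Gronwall's lemma. For a fixed control, put $N_s=X_s^{x+h}-X_s^x-e^{sA}h$. Then
\begin{equation}\label{eq:flow}
\|e^{sA}\|^2\le ce^{cs},\qquad \E|N_s|^2\le cse^{cs}|h|^2,\qquad \E|X_s^x-e^{sA}x|^2\le cse^{cs}\jb x^2.
\end{equation}
Here $c$ depends only on $A$ and on the Lipschitz and growth constants of $b$ and $\Sigma$.

\section{Universal approximation in the graph norm}\label{sec:UAT}
For a function $w$, put $[w]=|w|+|Dw|+|LDw|+\|D^2w\|$.

\begin{lemma}\label{lem:net}
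Let $\{e_i\}$ be a core basis. Let $w$ be a cylindrical function, or a $C_b^2$ function of the first $d$ coordinates. For every $\eps>0$ there is an HGNO $w'$ with $[w-w'](x)\le\eps\jb x$ for all $x\in H$.
\end{lemma}
\begin{proof}
Replacing each $p_j$ by a vector of $\spn\{e_i\}$ at graph distance at most $\alpha$ produces an error $C\alpha\jb x$. It therefore suffices to treat the second case.

Embed $C_b^2(\R^d)$ in a finite product of copies of $C_0(\R^d)$ by $f\mapsto(\partial^jf/\jb\cdot)_{|j|\le2}$. A continuous functional on this product is given by finite signed measures $\nu_j$. If it annihilates the networks, then it annihilates $C_b^2$, by Hornik's theorem for $\sum_j|\nu_j|$. The networks form a linear space, so they are dense in the image by the Hahn--Banach theorem. Since $LP_d$ is bounded, the claim follows.
\end{proof}

\begin{theorem}\label{th:UAT}
Core bases exist. Let $\{e_i\}$ be one, and let $v\in C^2(H)$ satisfy $LDv\in C(H;H)$. There are HGNOs $w_n$ such that, whenever $x_n\to x$,
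\begin{equation}\label{eq:UAT}
w_n(x_n)\to v(x),\quad Dw_n(x_n)\to Dv(x)\text{ in graph norm},\quad D^2w_n(x_n)\to D^2v(x)\text{ strongly}.
\end{equation}
If $[v]\le C\jb\cdot^k$ with $k\ge1$, then also $\sup_n[w_n]\le C'\jb\cdot^k$.
\end{theorem}
\begin{proof}
The operator $\Theta=(I+L^*L)^{1/2}\ge I$ has domain $D(L)$, and $|\Theta p|$ is the graph norm of $p$. The operator $\Theta'=\sum_{j\ge0}2^j\mathbf 1_{[2^j,2^{j+1})}(\Theta)$ defines an equivalent norm and has an orthonormal eigenbasis $\{f_j\}$. The projections $\Pi_n$ onto $\spn\{f_1,\dots,f_n\}$ commute with $\Theta'$. Hence they converge strongly to $I$ in both $H$ and $D(L)$. In particular, $\{f_j\}$ is a core basis.

Choose $f_j^n\in\spn\{e_i\}$ at graph distance at most $n^{-2}$ from $f_j$, and set $S_np=\sum_{j\le n}\ip p{f_j}f^n_j$. Then $\|S_n-\Pi_n\|_{H\to D(L)}\le1/n$. So $S_n,S_n^*\to I$ strongly in $H$ and $S_n\to I$ strongly in $D(L)$, with uniformly bounded norms. The function $v_n(x)=v(S_n^*x)$ depends on only $d=d(n)$ coordinates, and
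\[
Dv_n(x)=S_nDv(S_n^*x),\qquad D^2v_n(x)=S_nD^2v(S_n^*x)S_n^*.
\]
Since $Dv\in C(H;D(L))$, the functions $v_n$ satisfy \eqref{eq:UAT} and the growth bound.

Multiply $v_n$ by $\chi(|P_dx|^2/R^2)$, where $\chi\in C_c^\infty(\R)$ equals $1$ on $[0,1]$ and $R=n(1+\|LP_d\|)$. This leaves $v_n$ unchanged for $|x|\le n$ and preserves the growth bound. Now apply Lemma \ref{lem:net} with $\eps=1/n$.
\end{proof}

For control problems we need operators that almost commute with $A$. If $T$ has finite rank and $T^*H\subset D(A^*)$, write $\widehat T=(A^*T^*)^*$. This is the bounded extension of $TA$, and its range lies in $TH$.

\begin{lemma}\label{lem:T}
Let $\lambda_1,\dots,\lambda_k\in D(A^*)$. There are finite-rank operators $T_n$, with $T_nH\subset D(A)$ and $T_n^*H\subset D(A^*)$, such that
\[
T_n,T_n^*\to I\text{ strongly},\qquad \|AT_n-\widehat T_n\|\to0,\qquad T_n^*\lambda_j=\lambda_j\quad(j\le k).
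\]
\end{lemma}
\begin{proof}
For large $n$ let $I_n=n(n-A)^{-1}$, so that $I_n,I_n^*\to I$ strongly. As $d\to\infty$, the commutators $[P_d,I_n]$ are bounded and tend to zero strongly. They are therefore weakly null in the space of compact operators, whose dual is the trace class. As in \cite{Arveson}, Mazur's lemma gives a convex combination $\Gamma_n$ of $\{P_d:d\ge n\}$ with $\|[\Gamma_n,I_n]\|\le n^{-2}$. Set $T_n=I_n\Gamma_nI_n$. From $AI_n=n(I_n-I)$ we get $AT_n-\widehat T_n=n[I_n,\Gamma_n]$. This proves every assertion except the last.

Taking adjoints gives $A^*T_n^*\lambda_j=T_n^*A^*\lambda_j+o(1)$, so $T_n^*\lambda_j\to\lambda_j$ in graph norm. We may assume that the $\lambda_j$ are linearly independent, and choose $d_i\in D(A)$ with $\ip{d_i}{\lambda_j}=\delta_{ij}$. Add $C_n=\sum_j\ip\cdot{\lambda_j-T_n^*\lambda_j}d_j$ to $T_n$. This gives the last assertion. The others persist because $\|C_n\|+\|AC_n\|+\|\widehat C_n\|\to0$.
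\end{proof}

\section{HGNOs can solve PDEs exactly when the basis spans a core}\label{sec:classical}
The conditions on $F$ in \cite[Assumptions 2.1 and 2.2]{CFHS} are as follows.
\begin{enumerate}
\item[(F1)] $|F(x,r,p,Z)-F(x,r',p',Z')|\le C\jb x^k(|r-r'|+|p-p'|+\|Z-Z'\|)$.
\item[(F2)] $F$ is sequentially continuous when the Hessian variable carries the strong operator topology.
\end{enumerate}

\begin{theorem}\label{th:classical}
Let $\{e_i\}\subset D(L)$ be an orthonormal basis.
\begin{enumerate}
\item[(i)] Suppose that it is a core basis, that (F2) holds, and that $v$ is a classical solution of \eqref{eq:PDE}. Then the HGNOs of Theorem \ref{th:UAT} satisfy $\cF w_n\to0$ uniformly on every compact set.
\item[(ii)] Suppose in addition that (F1) holds and $[v]\le C\jb\cdot^k$, with $k\ge1$. Then $\cF w_n\to0$ in $L^p(\mu)$ whenever $1\le p<\infty$ and $\int\jb x^{2kp}d\mu<\infty$.
\item[(iii)] Suppose that it is not a core basis. Then there are a point $x_0$ and an $F$ satisfying (F1) and (F2) such that \eqref{eq:PDE} has a linear classical solution, but $\cF w(x_0)=-1$ for every HGNO $w$.
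\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) uses neither (F1) nor (H2). For $p=2$, part (ii) has the moment condition of \cite{CFHS}, and adds polynomial growth of $LDv$.

Hypothesis (H2) can fail in a core basis. Take an orthonormal basis $\{f_j\}$ and the diagonal operator with $Lf_{2j-1}=0$ and $Lf_{2j}=j^3f_{2j}$. Let $e_{2j-1},e_{2j}=(f_{2j-1}\pm f_{2j})/\sqrt2$, and let $v=\ip p\cdot$ with $p=\sum_jf_{2j-1}/j$. Then $LDv=0$, but at $x=\sum_jf_{2j}/j$ we have $\ip{LP_{2j-1}p}x=j/2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:classical}]
By \eqref{eq:UAT} and (F2), $\cF w_n(x_n)\to\cF v(x)=0$ whenever $x_n\to x$. This proves (i). In (ii) we have $|\cF w_n|=|\cF w_n-\cF v|\le C\jb\cdot^{2k}$, and dominated convergence applies.

In (iii), choose $p_0\in D(L)$ of graph norm one and orthogonal to every $e_i$ in the graph inner product. Put $x_0=Lp_0$ and
\[
F(x,r,p,Z)=\ip p{p_0}-|p_0|^2-\ip{Lp_0}x.
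\]
Then $v=\ip{p_0}\cdot$ is a solution. An HGNO has $Dw(x_0)\in\spn\{e_i\}$, so $\ip{LDw(x_0)}{x_0}+\ip{Dw(x_0)}{p_0}=0$. Hence $\cF w(x_0)=-|p_0|^2-|Lp_0|^2=-1$.
\end{proof}

\section{HGNOs can solve HJB equations without classical solutions}\label{sec:control}
From now on $L=A^*$, and $F$ is given by \eqref{eq:HJB}.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, let $\{e_i\}$ be a core basis, and assume one of the following.
\begin{enumerate}
\item[(a)] $\sigma(x,u)$ is a function of $(\ip x{\lambda_1},\dots,\ip x{\lambda_k},u)$, for some $k\ge0$ and $\lambda_j\in D(A^*)$.
\item[(b)] $\sigma(x,u)$ does not depend on $u$.
\end{enumerate}
Let $\mu$ be a Borel probability measure on $H$ with a finite moment of order $\max(6,2m')$, and let $\cK\subset H$ be compact. For every $\eps>0$ there is an HGNO $w$ such that
\[
\sup_{\cK}|w-V|+\|w-V\|_{L^2(\mu)}+\|\cF w\|_{L^2(\mu)}<\eps.
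\]
\end{theorem}

\begin{remark}\label{rem:sup}
The residual cannot in general be made small uniformly on $\cK$. Take $H=\R$, $A=0$, $\sigma=0$, $b=u\in[-1,1]$, $l=-|x|$ and $\gamma=1$. Then $V=-|x|-1$ and $\cF w=-w-|w'|-|x|$. If $|w-V|\le\eps<1/2$ on $[-1,1]$, then $w$ has an interior maximum. At that point $\cF w\ge1-\eps$.
\end{remark}

\begin{remark}
We do not know whether the theorem holds when $\sigma$ depends both on the control and on the whole state.
\end{remark}

The proof occupies the rest of the section. Write $\|f\|_{\cK,\mu}=\sup_\cK|f|+\|f\|_{L^2(\mu)}$. Since $|\cF w-\cF w'|\le C\jb\cdot^2[w-w']$, Lemma \ref{lem:net} shows that it suffices to find a \emph{cylindrical} $w$.

\paragraph{Reduction of the running cost.}
Let $\hat l(x,u)=l(\pi_Rx,u)$, where $\pi_R$ is the projection onto the ball of radius $R$. For large $R$ we have $|l-\hat l|\le\eps\jb x^{m'}$. Choose $n$ with $|\hat l(x,u)-\hat l(y,u)|\le\eps+n|x-y|$.

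Along a dense sequence $(x_j)$, define $\tilde l(x_j,u)$ recursively as the number closest to $\hat l(x_j,u)$ that keeps $\tilde l(\cdot,u)$ $n$-Lipschitz on $\{x_1,\dots,x_j\}$. This number is continuous in $u$. By induction it lies between $\inf_y\{\hat l(y,u)+n|x_j-y|\}$ and $\sup_y\{\hat l(y,u)-n|x_j-y|\}$, and hence within $\eps$ of $\hat l(x_j,u)$. Extend $\tilde l$ by continuity.

By \eqref{eq:gamma}, replacing $l$ by $\tilde l$ changes $V$ and every residual by at most $C\eps\jb x^{m'}$. We therefore assume from now on that $l$ is \emph{bounded, continuous, and Lipschitz in $x$ uniformly in $u$}.

\subsection{Two monotone schemes}
Let $0<\tau\le1$. In each case we approximate $\cF+\gamma$ by an operator $\cG=\cG_\tau$.

\paragraph{Scheme I: frozen controls.}
For $\psi\in UC_b$ set
\[
B\psi(x)=\inf_{u\in U}\E\Big[\psi(X_\tau^{x,u})+\int_0^\tau l(X_s^{x,u},u)\,ds\Big],\qquad \cG\psi=\frac{B\psi-\psi}\tau.
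\]
The associated controls are adapted and constant on each $[j\tau,(j+1)\tau)$. The associated state is $Y=X$.

\paragraph{Scheme II: drift by jumps.}
This scheme is used in case (b). Let $\cP_s$ be the transition semigroup of the state equation with $b=0$, and let $R_t=\int_0^\infty t^{-1}e^{-s/t}\cP_s\,ds$. The generator $\cA$ is defined on $R_t(UC_b)$ by $\cA R_t\varphi=(R_t\varphi-\varphi)/t$. By the resolvent identity, neither $\cA$ nor its domain depends on $t$. On this domain set
\[
B\psi(x)=\inf_{u\in U}\{\psi(x+\tau b(x,u))+\tau l(x,u)\},\qquad \cG\psi=\cA\psi+\frac{B\psi-\psi}\tau.
\]
The associated controls are predictable, on spaces that also carry a Poisson process $\mathsf N$ of rate $1/\tau$ for the same filtration. The state is the mild solution of
\[
dY_s=AY_s\,ds+\tau b(Y_{s-},u_s)\,d\mathsf N_s+\Sigma(Y_s)\,dW_s.
\]
The martingale $\tau\mathsf N_s-s$ has variance $\tau s$. Hence $Y$ satisfies \eqref{eq:flow} uniformly in $\tau$. For the same control, Gronwall's lemma also gives
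\begin{equation}\label{eq:YX}
\E|Y_s-X_s|^2\le C\tau e^{Cs}\jb x^2.
\end{equation}

\begin{lemma}\label{lem:scheme}
In either scheme, for $t>0$ and $\varphi\in UC_b$, the equation $\psi-t\cG\psi=\varphi$ has the unique solution
\begin{equation}\label{eq:rep}
J_t\varphi(x)=\inf_u\E\Big[\varphi(Y_\theta^{x,u})+\int_0^\theta l(Y_s^{x,u},u_s)\,ds\Big].
\end{equation}
Here $\theta$ is an independent time with mean $t$, geometric on $\{0,\tau,2\tau,\dots\}$ in Scheme I and exponential in Scheme II.

The functions $V_\tau=J_{1/\gamma}0$ satisfy $\cG V_\tau=\gamma V_\tau$. They are uniformly bounded, have a common modulus of continuity, and converge pointwise to $V$ as $\tau\to0$.
\end{lemma}
\begin{proof}
Put $\beta=t/(t+\tau)$. In the two schemes the equation reads, respectively,
\[
\psi=\beta B\psi+(1-\beta)\varphi,\qquad \psi=R_{\beta\tau}\big(\beta B\psi+(1-\beta)\varphi\big).
\]
Both right-hand sides are $\beta$-contractions of $UC_b$, and both are discrete dynamic programming operators. In Scheme I, at each multiple of $\tau$, one stops with probability $1-\beta$. In Scheme II one waits for the earlier of $\theta$ and the next jump. The wait is exponential with mean $\beta\tau$, and it ends in a jump with probability $\beta$. The costs $\tau l(Y_{s-},u_s)$, summed over the jumps before $\theta$, have the same expectation as $\int_0^\theta l\,ds$.

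Iterating the equation along these epochs bounds $\psi$ above by the cost of any control. A Borel feedback that attains the infimum in $B\psi$ within $\alpha$ has cost at most $\psi+\alpha/(1-\beta)$. Such feedbacks exist by continuity and separability. This proves \eqref{eq:rep}.

By \eqref{eq:rep} and \eqref{eq:flow}, $|V_\tau|\le\|l\|_\infty/\gamma$ and
\[
|V_\tau(x+h)-V_\tau(x)|\le C\int_0^\infty\mathbb P(\theta>s)\min(1,e^{Cs}|h|)\,ds.
\]
This gives the common modulus.

In Scheme II, convergence follows from \eqref{eq:YX}. Indeed, any reference space can be enlarged to carry $\mathsf N$, and any control agrees almost everywhere with a predictable one.

In Scheme I, $\mathbb P(\theta>s)\to e^{-\gamma s}$ in $L^1(ds)$, so $\liminf V_\tau\ge V$. Every control is a limit in measure, on bounded time intervals, of step controls with mesh $\tau\to0$ \cite[Lemma 3.2.6]{Krylov80}. The corresponding states and costs converge, by Gronwall's lemma and dominated convergence. Thus $\limsup V_\tau\le V$.
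\end{proof}

\begin{lemma}\label{lem:lip}
For every $\eps>0$ there is $\Lambda\ge1$ with the following property. For every $\kappa>0$ there is $K_0$ such that, for all small $\tau$, some $v$ in the domain of $\cG$ satisfies
\[
\Lip v\le\Lambda,\qquad \Lip\cG v\le K_0,\qquad \|v-V_\tau\|_\infty+\|\cG v-\gamma v\|_\infty\le\eps,
\]
and, for suitable vectors $p(x)$,
\begin{equation}\label{eq:asc}
v(x+h)-v(x)\le\ip{p(x)}h+\kappa|h|+K_0|h|^2,\qquad x,h\in H.
\end{equation}
The constant $\Lambda$ depends on $b$ and $\Sigma$ only through $c$ in \eqref{eq:flow}.
\end{lemma}
\begin{proof}
The map $J_t$ is nonexpansive in the supremum norm. Hence
\begin{equation}\label{eq:swap}
\|\varphi-(\psi-t\cG\psi)\|_\infty\le\alpha\quad\Longrightarrow\quad
\|J_t\varphi-\psi\|_\infty\le\alpha,\quad\|\cG J_t\varphi-\cG\psi\|_\infty\le2\alpha/t.
\end{equation}
There is $t_0\in(0,1]$ such that $\E e^{c\theta}\le2$ and $\E\theta e^{c\theta}\le Ct$ whenever $\tau\le t\le t_0$. For such $t$, \eqref{eq:rep} and \eqref{eq:flow} give $\Lip J_t\varphi\le C(1+\Lip\varphi)$.

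First apply \eqref{eq:swap} with $\psi=V_\tau$, $t=t_0$, and a Lipschitz approximation $\varphi$ of $(1-\gamma t_0)V_\tau$. We obtain $v_0=J_{t_0}\varphi$ with $\|v_0-V_\tau\|_\infty+\|\cG v_0-\gamma v_0\|_\infty\le\eps/2$. Because the $V_\tau$ have a common modulus, both $v_0$ and $\cG v_0=(v_0-\varphi)/t_0$ are Lipschitz uniformly in $\tau$.

Next take $t$ small. Lemma \ref{lem:env} gives $\varphi\in C_b^{1,1}$ within $t^2$ of $v_0-t\cG v_0$. Its Lipschitz constant is bounded independently of $t$ and $\tau$, and $\Lip D\varphi$ is bounded independently of $\tau$. Put $v=J_t\varphi$. Every assertion except \eqref{eq:asc} follows from \eqref{eq:swap}, the Lipschitz bound for $J_t$, and $\cG v=(v-\varphi)/t$.

For a fixed control, write $Y_\theta^{x+h}=Y_\theta^x+e^{\theta A}h+N_\theta$. By \eqref{eq:flow}, the expectation in \eqref{eq:rep} satisfies \eqref{eq:asc} with the bounded vector $\E e^{\theta A^*}D\varphi(Y_\theta^x)$ and with constants $C\sqrt t$ and $C\Lip D\varphi$. Take a weak limit of these vectors along a minimizing sequence for $v(x)$. This gives \eqref{eq:asc} once $C\sqrt t\le\kappa$.
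\end{proof}

\subsection{Degenerate Bellman equations in finite dimensions}
Let $E$ be a Euclidean space. Let $a:E\times U\to E$ and $S:E\times U\to\mathcal L_2(\Xi;E)$ be continuous, and Lipschitz in $y$ uniformly in $u$. With $l$ as above, put
\begin{equation}\label{eq:H}
\cH(y,r,p,Z)=-\gamma r+\inf_u\Big\{\ip p{a(y,u)}+\tfrac12\Tr[S(y,u)^*ZS(y,u)]+l(y,u)\Big\}.
\end{equation}
Write $\cH[f]=\cH(\cdot,f,Df,D^2f)$. We say that $|\cH[f]|\le\varrho$ in the viscosity sense if $\cH\ge-\varrho$ on the second-order superjets of $f$ and $\cH\le\varrho$ on its subjets.

\begin{proposition}\label{prop:fd}
Let $f$ be bounded and $\Lambda$-Lipschitz, with $|\cH[f]|\le\varrho$ in the viscosity sense for a Lipschitz function $\varrho\ge0$. Let $\nu$ be a probability measure on $E$ with a finite fourth moment. For every $\eps>0$ there is $g\in C_b^\infty(E)$ with
\[
|g-f|\le\eps\jb\cdot^2,\qquad|Dg|\le\Lambda+1,\qquad\|\cH[g]\|_{L^2(\nu)}\le\|\varrho\|_{L^2(\nu)}+\eps.
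\]
\end{proposition}
\begin{proof}
We choose small parameters $\alpha$, $t$, $\eta$, in that order. The constants $C$ depend on none of them, but may depend on $E$.

\emph{Step 1: a resolvent over a short time.}
Take $\varphi\in C_b^\infty$ with $\|\varphi-f\|_\infty\le t^2$ and $\Lip\varphi\le\Lambda$. For the dynamics $dY=a\,ds+S\,dW$, let
\[
f_0(y)=\inf_u\E\int_0^\infty e^{-(\gamma+1/t)s}\big[l(Y_s,u_s)+\varphi(Y_s)/t\big]\,ds.
\]
As is classical, $f_0$ is a bounded continuous viscosity solution of $\cH[f_0]+(\varphi-f_0)/t=0$.

Choose a smooth $\tilde\varrho$ with bounded Hessian and $\varrho+\alpha\jb\cdot^2\le\tilde\varrho\le\varrho+4\alpha\jb\cdot^2$. Adding $\pm t\tilde\varrho$ to a function changes $\cH$ by at most $C_\alpha t\jb\cdot^2$. So, for small $t$, the functions $f-t\tilde\varrho$ and $f+t\tilde\varrho$ are a subsolution and a supersolution of the equation for $f_0$. Outside a large ball they lie below and above $f_0$. The comparison principle on balls for Bellman equations with Lipschitz coefficients \cite[Theorem 3.3 and Example 3.6]{CIL} gives $|f_0-f|\le t\tilde\varrho$.

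\emph{Step 2: semiconcavity.}
Mollify $a,S,l$ in $y$ at scale $\eta$, and let $\cH^\eta$ and $f_1$ be the resulting operator and value function. The new coefficients $a^\eta,S^\eta,l^\eta$ are within $C\eta$ of the old ones. They obey the same Lipschitz bounds, and their second derivatives are at most $C/\eta$.

For a fixed control, let $\Delta_s^\pm=Y_s^{y\pm h}-Y_s^y$ for the new dynamics. It\^o's formula and Gronwall's lemma give
\[
\E|\Delta_s^\pm|^4\le e^{Cs}|h|^4,\qquad \E|\Delta^+_s+\Delta_s^-|^2\le Cse^{Cs}\eta^{-2}|h|^4.
\]
They also show that the old and new states differ by at most $C\eta e^{Cs}$ in $L^2$. For small $t$, it follows that $\Lip f_1\le\Lambda+1$, that $\|f_1-f_0\|_\infty\le C\eta$, and that
\[
f_1(y+h)+f_1(y-h)-2f_1(y)\le C\big(\|D^2\varphi\|_\infty+\sqrt t/\eta\big)|h|^2.
\]
Thus, for small $\eta$,
\begin{equation}\label{eq:K}
D^2f_1\le KI,\qquad K:=\kappa/\eta\ge1,\qquad\kappa:=C\sqrt t\le1.
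\end{equation}
Since $\cH^\eta[f_1]=(f_1-\varphi)/t$, we also have $|\cH^\eta[f_1]|\le\varrho_1:=\tilde\varrho+2t$ in the viscosity sense.

\emph{Step 3: the residual of a sup-convolution.}
Put $\delta=\eta^3/\kappa$ and
\[
f_2(y)=\sup_z\Big\{f_1(z)-\frac{|y-z|^2}{2\delta}\Big\}.
\]
Since $\delta K\le1/2$, we have $f_2\in C^{1,1}_b$ and $-I/\delta\le D^2f_2\le2KI$ \cite{LL}. Moreover, $\Lip f_2\le\Lambda+1$ and $\|f_2-f_1\|_\infty\le C\delta$.

Let $f_2$ be twice differentiable at $y$. Set $p=Df_2(y)$, $Z=D^2f_2(y)$ and $M=M(y)=K+\|Z\|$. The supremum is attained at $z=y+\delta p$, and $(p,Z)$ is a superjet of $f_1$ at $z$. Hence
\begin{equation}\label{eq:lower}
\cH^\eta(z,f_1(z),p,Z)\ge-\varrho_1(z).
\end{equation}
For every $u$, writing $S_u=S^\eta(z,u)$, this implies $\Tr[S_u^*(2KI-Z)S_u]\le CK\jb y^2$. Since $0\le2KI-Z\le2MI$, we deduce
\begin{equation}\label{eq:ZS}
\|ZS_u\|_2^2\le CKM\jb y^2.
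\end{equation}

We claim that
\begin{equation}\label{eq:upper}
\cH^\eta(z,f_1(z),p,Z)\le\varrho_1(z)+C\delta KM\jb y^2.
\end{equation}
If $\delta\|Z\|>1/2$, this follows from $Z\le2KI$. Suppose that $\delta\|Z\|\le1/2$. By semiconcavity, $f_1(z')=\min_{y'}\{f_2(y')+|y'-z'|^2/2\delta\}$ for every $z'$. Indeed, equality holds at $y'=z'-\delta p'$ for any supergradient $p'$ of $f_1$ at $z'$.

The function being minimized is convex. When $z'=z$, it has a minimum at $y$ with positive definite Hessian $Z+I/\delta$. Its minimizers for $z'=z+h$ are therefore $y+O(|h|)$. Expanding $f_2$ at $y$ and minimizing the resulting quadratic gives
\[
f_1(z+h)\ge f_1(z)+\ip ph+\tfrac12\ip{Z(I+\delta Z)^{-1}h}h-o(|h|^2).
\]
Since $Z(I+\delta Z)^{-1}\ge Z-2\delta Z^2$, the pair $(p,Z-2\delta Z^2)$ is a subjet of $f_1$ at $z$. The viscosity inequality and \eqref{eq:ZS} now give \eqref{eq:upper}.

Let $|y_0-y|\le\eta$. For small $\eta$ we have $|y_0-z|\le2\eta$, so $\|S(y_0,u)-S_u\|_2\le C\eta$. Replacing $S_u$ by $S(y_0,u)$ changes the trace term by at most $C\eta\|ZS_u\|_2+C\eta^2\|Z\|$. The other terms, including $\varrho_1$, change by at most $C\eta\jb{y_0}$. Combining \eqref{eq:lower}--\eqref{eq:upper}, we obtain
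\begin{equation}\label{eq:point}
|\cH(y_0,f_2(y),p,Z)|\le\varrho_1(y_0)+C\jb{y_0}^2\,\Omega(y),\qquad \Omega:=\eta\sqrt{KM}+\eta^2M+\delta KM.
\end{equation}

\emph{Step 4: a random translation.}
Let $h$ be uniformly distributed on the ball of radius $\eta$. We have $\|Z\|\le CK-\Tr Z$. The divergence theorem and the bound on $Df_2$ therefore give $\E M(y_0+h)\le C/\eta$ for every $y_0$. Also $M\le2/\delta$, so $\E M(y_0+h)^2\le C/(\delta\eta)$. By \eqref{eq:K} and the choice of $\delta$,
\[
\E\,\Omega(y_0+h)^2\le C\Big(\eta K+\frac{\eta^3}\delta+\frac{\delta K^2}\eta\Big)=3C\kappa.
\]
By Fubini's theorem we can fix $h$ with two properties. First, $\int\jb{y_0}^4\Omega(y_0+h)^2\,d\nu(y_0)\le C\kappa$. Second, for $\nu$-almost every $y_0$, the point $y_0+h$ is a Lebesgue point of $D^2f_2$ at which $f_2$ is twice differentiable.

The mollifications of $f_2(\cdot+h)$, with their first two derivatives, then converge boundedly $\nu$-almost everywhere. By \eqref{eq:point}, a sufficiently fine mollification $g$ satisfies
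\[
\|\cH[g]\|_{L^2(\nu)}\le\|\varrho\|_{L^2(\nu)}+C(\alpha+t+\sqrt\kappa).
\]
It also satisfies $|Dg|\le\Lambda+1$ and $|g-f|\le C(t+\eta)\jb\cdot^2$.
\end{proof}

\subsection{Controlled noise}
\begin{proof}[Proof of Theorem \ref{th:main} in case (a)]
Let $T=T_n$ be given by Lemma \ref{lem:T}. Let $E=TH$, and let $\Pi$ be the orthogonal projection onto $E$. Since $T^*\lambda_j=\lambda_j$, we have the exact identity
\begin{equation}\label{eq:exact}
\Sigma(Tx,u)=\Sigma(x,u).
\end{equation}

\emph{Step 1: projecting the noise.}
Let $V^T$ be the value function with $\Sigma$ replaced by $T\Sigma$. By (a), the set $\{\Sigma(x,u):|x|\le R,\ u\in U\}$ is relatively compact in the Hilbert--Schmidt norm. So $\|(I-T_n)\Sigma\|_2\to0$ uniformly on it. By the fourth moment bound for $X$ and Gronwall's lemma, the states converge in $L^2$, uniformly over controls, bounded times and bounded initial data. Hence $V^{T_n}\to V$ uniformly on bounded sets. These functions are uniformly bounded and $V\in UC_b$, so
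\begin{equation}\label{eq:VT}
\|V^{T_n}\circ T_n-V\|_{\cK,\mu}\to0.
\end{equation}

Apply Lemma \ref{lem:lip}, with $\kappa=1$, to Scheme I for the projected problem. The $T_n$ are uniformly bounded, so $\Lambda$ is independent of $n$. Along a sequence $\tau\to0$, the resulting functions $v_\tau$ converge locally uniformly on $E$. The limit $f$ is bounded and $\Lambda$-Lipschitz, and $|f-V^T|\le\eps$ on $E$.

\emph{Step 2: the equation on $E$.}
Define $\cH$ by \eqref{eq:H}, with $a(y,u)=\Pi(Ay+b(y,u))$ and $S=T\Sigma$. We claim that, in the viscosity sense,
\begin{equation}\label{eq:slice}
|\cH[f]|\le\varrho,\qquad \varrho(y):=\eps+\Lambda\sup_u|(I-\Pi)(Ay+b(y,u))|.
\end{equation}
Since $E\subset D(A)$ is finite-dimensional, $\|(e^{sA}-I)|_E\|=O(s)$. Together with the compactness of $U$, this gives
\[
X_\tau^{y,u}=y+\tau(Ay+b(y,u))+\int_0^\tau T\Sigma(X_s^{y,u},u)\,dW_s+o(\tau)\quad\text{in }L^2,
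\]
uniformly for $u\in U$ and bounded $y\in E$. The stochastic integral is centered, takes values in $E$, and equals $S(y,u)W_\tau+o(\sqrt\tau)$ in $L^2$.

Suppose that $f-\chi$ has a strict local maximum at $y$, with $\chi\in C_b^\infty(E)$. After modifying $\chi$ away from $y$, the functions $v_\tau|_E-\chi$ have global maxima at points $y_\tau\to y$. Then, for every $x\in H$,
\[
v_\tau(x)-v_\tau(y_\tau)\le\chi(\Pi x)-\chi(y_\tau)+\Lambda|(I-\Pi)x|.
\]
Insert $x=X_\tau^{y_\tau,u}$ and use $\cG v_\tau(y_\tau)\ge\gamma v_\tau(y_\tau)-\eps$. As $\tau\to0$, Taylor's formula yields $\cH(y,f(y),D\chi(y),D^2\chi(y))\ge-\varrho(y)$. Minima are treated symmetrically. This proves \eqref{eq:slice}.

\emph{Step 3: returning to $H$.}
Apply Proposition \ref{prop:fd} with $\nu=\mu\circ T^{-1}$, and put $w(x)=g(Tx)$. This function is cylindrical, and $\ip{A^*Dw(x)}x=\ip{Dg(Tx)}{\widehat Tx}$. Set
\[
r_T(x)=|ATx-\widehat Tx|+\sup_u|b(Tx,u)-Tb(x,u)|+\sup_u|l(Tx,u)-l(x,u)|.
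\]
By \eqref{eq:exact}, the second-order terms of $\cF w(x)$ and $\cH[g](Tx)$ coincide for each $u$. Therefore $|\cF w(x)-\cH[g](Tx)|\le(\Lambda+1)r_T(x)$. Since $\widehat Tx+Tb(x,u)\in E$, we also have $\varrho(Tx)\le\eps+\Lambda r_T(x)$. Thus
\[
\|\cF w\|_{L^2(\mu)}\le2\eps+(2\Lambda+1)\|r_T\|_{L^2(\mu)},\qquad
\|w-V\|_{\cK,\mu}\le C\eps+\|V^T\circ T-V\|_{\cK,\mu}.
\]
By Lemma \ref{lem:T} and the compactness of $b(x,U)$, we have $r_{T_n}\to0$ pointwise, and $r_{T_n}\le C\jb\cdot$. Since $\Lambda$ and $C$ do not depend on $n$, dominated convergence and \eqref{eq:VT} complete the proof.
\end{proof}

\subsection{Uncontrolled noise}
In case (b) the identity \eqref{eq:exact} is unavailable, so we need estimates that do not depend on the dimension. We first prove an auxiliary linear statement, with control of the gradient. In this subsection $X^x$ denotes the process with $b=0$. For cylindrical $w$ put
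\[
\cA_0w(x)=\ip{A^*Dw(x)}x+\tfrac12\Tr[\Sigma(x)^*D^2w(x)\Sigma(x)].
\]

\begin{lemma}\label{lem:linear}
Let $\tau$ be small in terms of $c$, and let $\varphi\in C_b^{1,1}$ be $\Lambda$-Lipschitz. Put $v=R_\tau\varphi$ and $\bar p(x)=\E e^{\theta A^*}D\varphi(X_\theta^x)$, where $\theta$ is an independent exponential time with mean $\tau$. There is a cylindrical $w$ with
\[
\|w-v\|_{\cK,\mu}+\big\|\jb\cdot\,|Dw-\bar p|\big\|_{L^2(\mu)}+\|\cA_0w-\cA v\|_{L^2(\mu)}\le C\sqrt\tau.
\]
The constant $C$ is independent of $\tau$, and depends on $\varphi$ only through $\Lambda$.
\end{lemma}
\begin{proof}
\emph{Step 1: passing to a shorter time.}
By \eqref{eq:flow},
\begin{equation}\label{eq:taylor}
|v(x+h)-v(x)-\ip{\bar p(x)}h|\le C\sqrt\tau|h|+C\Lip(D\varphi)|h|^2\le K|h|^2+Cr\sqrt\tau,
\end{equation}
where $K=\sqrt\tau/r$ and $r\in(0,\tau)$ is sufficiently small. We have $v=R_r\varphi_1$, where $\varphi_1=v-r\cA v=(1-r/\tau)v+(r/\tau)\varphi$. This convex combination satisfies the same estimate with another linear term. Lemma \ref{lem:env} gives $\varphi_2\in\mathcal C_{K|\cdot|^2}$ with $\|\varphi_2-\varphi_1\|_\infty\le Cr\sqrt\tau$.

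\emph{Step 2: an approximate resolvent in $C^{1,1}_b$.}
For $0<\delta\le r$ put $\beta=e^{-\delta/r}$ and
\[
\mathcal S\psi=\beta\cP_\delta\psi+(1-\beta)\varphi_2,\qquad q(h)=4K(1-\beta)\sum_{j\ge0}\beta^j|e^{j\delta A}h|^2.
\]
Then $q(h)=\beta q(e^{\delta A}h)+4K(1-\beta)|h|^2$. For small $r$, also $q(h)\le CK|h|^2$.

Let $\psi\in\mathcal C_q$, so that $\Lip D\psi\le CK$. Since $b=0$, the remainder $N_\delta$ in \eqref{eq:flow} is centered. Hence
\begin{gather*}
\E q(e^{\delta A}h+N_\delta)\le q(e^{\delta A}h)+CK\delta|h|^2,\\
|\E\ip{D\psi(X_\delta^x)}{N_\delta}|=|\E\ip{D\psi(X_\delta^x)-D\psi(e^{\delta A}x)}{N_\delta}|\le CK\delta\jb x|h|.
\end{gather*}
So $\mathcal S\psi(x+h)-\mathcal S\psi(x)$ differs from a bounded linear function of $h$ by at most
\[
\beta q(e^{\delta A}h)+(1-\beta)K|h|^2+CK\delta\big(|h|^2+\jb x|h|\big)\le q(h)+C\sqrt\tau\,\delta\jb x^2.
\]
The last step uses $1-\beta\ge\delta/2r$, the smallness of $r$, Young's inequality and $Kr=\sqrt\tau$.

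The map $\mathcal E_q\mathcal S$ is a $\beta$-contraction of $\mathcal C_q$ in the supremum norm. Its fixed point $\psi_\delta$ satisfies $\|\psi_\delta\|_\infty\le\|\varphi_2\|_\infty$. By Lemma \ref{lem:env}, it also satisfies $|\psi_\delta-\mathcal S\psi_\delta|\le C\sqrt\tau\,\delta\jb\cdot^2$. Telescoping gives
\[
|\psi_\delta-\mathcal S^n\psi_\delta|\le\sum_{j<n}\beta^j\cP_{j\delta}|\psi_\delta-\mathcal S\psi_\delta|\le C\sqrt\tau\min(n\delta,r)\jb\cdot^2.
\]
The $\psi_\delta$ are uniformly bounded with uniformly Lipschitz gradients, so they are equi-Lipschitz. Along a sequence $\delta\to0$, they converge pointwise to some $\psi\in\mathcal C_{CK|\cdot|^2}$. Letting $n\delta\to s$, we obtain
\[
\Big|\psi-e^{-s/r}\cP_s\psi-\int_0^sr^{-1}e^{-s'/r}\cP_{s'}\varphi_2\,ds'\Big|\le C\sqrt\tau\min(s,r)\jb\cdot^2.
\]

Letting $s\to\infty$ gives $|\psi-v|\le Cr\sqrt\tau\jb\cdot^2$. Comparing the expansion of $\psi$ with \eqref{eq:taylor} at $|h|=r$ then gives $|D\psi-\bar p|\le C\sqrt\tau\jb\cdot^2$. Finally, divide by $s$ and let $s\to0$. Since $\cA v=(v-\varphi_1)/r$, we find
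\begin{equation}\label{eq:gen}
\limsup_{s\to0}\Big|\frac{\cP_s\psi(y)-\psi(y)}s-\cA v(y)\Big|\le C\sqrt\tau\jb y^2.
\end{equation}

\emph{Step 3: cylindrical approximation.}
Take $T=T_n$ from Lemma \ref{lem:T}. Let $\chi_n$ be a smooth probability density on $TH$, supported where $|z|+|Az|\le1/n$. The functions $w_n(x)=\int\psi(Tx+z)\chi_n(z)\,dz$ are cylindrical. They converge to $\psi$ uniformly on compact sets, and $Dw_n\to D\psi$ pointwise. Both sequences are uniformly bounded.

Fix $x$ and $y=Tx+z\in D(A)$. Put $\xi=X_s^y-y$ and $\xi'=s\widehat Tx+T\Sigma(x)W_s$. Then $\E\xi=sAy+o(s)$, and $\xi=\Sigma(y)W_s+o(\sqrt s)$ in $L^2$. Moreover,
\[
|\E\psi(y+\xi)-\E\psi(y+\xi')|\le\|D\psi\|_\infty|\E(\xi-\xi')|+\Lip(D\psi)\|\xi-\xi'\|_{L^2}\big(\|\xi\|_{L^2}+\|\xi'\|_{L^2}\big).
\]
The quotients $s^{-1}[\E\psi(y+\xi')-\psi(y)]$ are bounded uniformly in $z$ and $s\le1$. Since $\xi'\in TH$, their $\chi_n$-average tends to $\cA_0w_n(x)$ as $s\to0$. By \eqref{eq:gen} and Fatou's lemma,
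\[
\Big|\cA_0w_n(x)-\int\cA v(y)\chi_n\,dz\Big|\le\int\Big[C\sqrt\tau\jb y^2+C_\psi\big(|Ay-\widehat Tx|+\jb x\|\Sigma(y)-T\Sigma(x)\|_2\big)\Big]\chi_n\,dz.
\]
As $n\to\infty$, the term multiplying $C_\psi$ tends to zero for each $x$ and is dominated by $C\jb x^2$. Since $\cA v\in UC_b$, we may take $w=w_n$ with $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} in case (b)]
Let $\Lambda$ be given by Lemma \ref{lem:lip} for Scheme II. Each $b(x,U)$ is compact. So there is a finite-dimensional $E\subset D(A)$, with orthogonal projection $\Pi$, such that $\Lambda\|r_E\|_{L^2(\mu)}\le\eps$, where $r_E(x)=\sup_u|(I-\Pi)b(x,u)|$.

Next fix $\kappa\in(0,1)$, and let $v$ be as in Lemma \ref{lem:lip}. Below, $o(1)$ tends to zero with $\tau$, uniformly in the space variables. The constants $C_E$ may depend on $E$ and $\Lambda$, but not on $\kappa$ or $\tau$.

\emph{Step 1: differentiability at a random point.}
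Let $f_1,\dots,f_n$ be an orthonormal basis of $E$, and let $\rho=\tau^{5/6}$. Define
\[
g_i(y)=\frac{v(y+\rho f_i)-v(y)}\rho,\qquad d_i(y)=g_i(y)-g_i(y-\rho f_i),\qquad\pi(y)=\sum_ig_i(y)f_i.
\]
Taking $h=\pm\rho f_i$ in \eqref{eq:asc} gives, for every $y'\in H$,
\[
g_i(y')-\kappa-K_0\rho\le\ip{p(y')}{f_i}\le g_i(y'-\rho f_i)+\kappa+K_0\rho.
\]
Since $\Lip g_i\le2\Lambda/\rho$, it follows that
\[
|\ip{p(y')}{f_i}-g_i(y)|\le|d_i(y)|+\kappa+K_0\rho+2\Lambda|y'-y|/\rho.
\]
For $h\in E$, apply \eqref{eq:asc} at $y$ with increment $\tau h$, and at $y+\tau h$ with increment $-\tau h$. With $\omega=\sum_i|d_i|+(n+1)\kappa$, we obtain
\begin{equation}\label{eq:affine}
\Big|\frac{v(y+\tau h)-v(y)}\tau-\ip{\pi(y)}h\Big|\le\omega(y)|h|+o(1)\jb h^2.
\end{equation}

Let $z$ be uniformly distributed on the ball of radius $\tau^{2/3}$ in $E$. Translation by $\rho f_i$ changes its law by $o(1)$ in total variation, and $|g_i|\le\Lambda$. Hence $\E d_i(x+z)=o(1)$. Since $d_i\le2\kappa+o(1)$, it follows that $\E|d_i(x+z)|\le4\kappa+o(1)$. Also $|d_i|\le2\Lambda$. By Fubini's theorem we can therefore fix $z$, with $|z|\le\tau^{2/3}$, such that
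\begin{equation}\label{eq:omega}
\int\omega(x+z)^2\jb x^2\,d\mu(x)\le C_E\kappa+o(1).
\end{equation}

\emph{Step 2: translating the datum.}
Write $v=R_\tau\varphi$, where $\varphi=v-\tau\cA v=Bv-\tau\cG v$. For small $\tau$, $\Lip\varphi\le2\Lambda$. For $h\in E$, \eqref{eq:flow} and $|e^{sA}h-h|\le C_Ese^{cs}|h|$ give
\begin{equation}\label{eq:commute}
|R_\tau[\varphi(\cdot+h)](x)-v(x+h)|\le2\Lambda\,\E|X_\theta^{x+h}-X_\theta^x-h|\le C_E\sqrt\tau|h|.
\end{equation}
Choose a $2\Lambda$-Lipschitz $\varphi'\in C^{1,1}_b$ within $\tau^2$ of $\varphi$. Let $\zeta$ be a standard Gaussian vector in $E$, and set
\[
\bar\varphi(x)=\E\varphi'(x+z+\tau\zeta),\qquad\bar v=R_\tau\bar\varphi.
\]
Let $\bar p$ be the vector field that Lemma \ref{lem:linear} associates with $\bar\varphi$. Then $|\bar p|\le C\Lambda$, where $C$ depends only on $c$.

Write $y=x+z$. Since $\sqrt\tau|z|=o(\tau)$, estimate \eqref{eq:commute} yields
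\begin{equation}\label{eq:barv}
\bar v(x)=\E v(y+\tau\zeta)+o(\tau),\qquad \cA\bar v(x)=\frac{\bar v(x)-\bar\varphi(x)}\tau=\E\cA v(y+\tau\zeta)+o(1).
\end{equation}
Gaussian integration by parts and \eqref{eq:commute} also give
\[
\ip{\bar p(x)}{f_i}=R_\tau[\partial_{f_i}\bar\varphi](x)+o(1)=\tau^{-1}\E\big[\ip\zeta{f_i}\,v(y+\tau\zeta)\big]+o(1).
\]
By \eqref{eq:affine}, we conclude that
\begin{equation}\label{eq:barp}
|\Pi\bar p(x)-\pi(y)|\le C_E\,\omega(y)+o(1).
\end{equation}

\emph{Step 3: the residual.}
In $\tau^{-1}(Bv-v)(y+\tau\zeta)$, replace $b(y+\tau\zeta,u)$ by $\Pi b(x,u)$ and $l(y+\tau\zeta,u)$ by $l(x,u)$. The error is at most $\Lambda r_E(x)+o(1)\jb\zeta$. Now apply \eqref{eq:affine} with $h=\zeta$ and with $h=\zeta+\Pi b(x,u)$, and then use \eqref{eq:barp}. This gives
\[
\Big|\E\frac{(Bv-v)(y+\tau\zeta)}\tau-\inf_u\{\ip{\bar p(x)}{b(x,u)}+l(x,u)\}\Big|\le C\Lambda r_E(x)+C_E\,\omega(y)\jb x+o(1)\jb x^2.
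\]
Combine this with \eqref{eq:omega}, \eqref{eq:barv} and $|\cG v-\gamma v|\le\eps$. We obtain
\[
\Big\|\cA\bar v-\gamma\bar v+\inf_u\{\ip{\bar p}{b(\cdot,u)}+l(\cdot,u)\}\Big\|_{L^2(\mu)}\le C\eps+C_E\sqrt\kappa+o(1),
\]
with $C$ independent of $\eps$.

Let $w$ be the cylindrical function given by Lemma \ref{lem:linear} for $\bar\varphi$. Then $\|\cF w\|_{L^2(\mu)}$ obeys the same bound. By \eqref{eq:barv} and Lemma \ref{lem:scheme}, $\|w-V\|_{\cK,\mu}\le2\eps+o(1)$. Choose $\kappa$ small, and then $\tau$ small.
\end{proof}

\appendix
\section{Appendix}
\subsection{An insertion lemma}
The following is a form of Ilmanen's lemma; see \cite{Bernard}. The proof uses the known fact that convex envelopes preserve semiconcavity; compare \cite{KK}.

\begin{lemma}\label{lem:env}
Let $q(h)=\ip{Gh}h$, where $G\ge0$ is bounded and self-adjoint. Let $\mathcal C_q$ be the set of bounded functions $\psi$ for which $q+\psi$ and $q-\psi$ are convex.
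\begin{enumerate}
\item[(i)] Every $\psi\in\mathcal C_q$ is differentiable, with $|\psi(x+h)-\psi(x)-\ip{D\psi(x)}h|\le q(h)$ and $\Lip D\psi\le6\|G\|$.
\item[(ii)] There is a map $\mathcal E_q$ from the bounded functions to $\mathcal C_q$ that fixes $0$, is nonexpansive in the supremum norm, and does not increase Lipschitz constants. It has the following property at each point $x$. If, for some $p\in H$ and $\alpha\ge0$,
\[
|\psi(x+h)-\psi(x)-\ip ph|\le q(h)+\alpha\quad\text{for all }h,
\]
then $|\mathcal E_q\psi(x)-\psi(x)|\le\alpha$.
\end{enumerate}
In particular, a bounded $\Lambda$-Lipschitz function is within $\Lambda^2/4K$ of a $\Lambda$-Lipschitz element of $\mathcal C_{K|\cdot|^2}\subset C_b^{1,1}$.
\end{lemma}
\begin{proof}
(i) The convex functions $q\pm\psi$ are locally bounded, so they have subgradients at $x$. These must sum to $Dq(x)$, which gives the expansion. For $|h|=|x-y|$, expand $\psi(y+h)-\psi(y)$ at $y$ and at $x$. This yields
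\[
|\ip{D\psi(y)-D\psi(x)}h|\le q(h)+q(y+h-x)+q(y-x)\le6\|G\||h|^2.
\]

(ii) Let $\xi$ range over the centered, finitely valued random vectors in $H$. Set
\[
\psi^+(x)=\sup_\xi\E[\psi(x+\xi)-q(\xi)],\qquad\psi^-(x)=\inf_\xi\E[\psi(x+\xi)+q(\xi)],\qquad\mathcal E_q\psi=(\psi^+)^-.
\]
Since $\E q(x+\xi)=q(x)+\E q(\xi)$, the function $\psi^+-q$ is the concave envelope of $\psi-q$. Likewise, $\mathcal E_q\psi+q$ is a convex envelope. Moreover,
\[
(\mathcal E_q\psi-q)(x)=\inf_\xi\E[(\psi^+-q)(x+\xi)+2q(\xi)]
\]
is an infimum of concave functions. Thus $\mathcal E_q\psi\in\mathcal C_q$.

The map $\mathcal E_q$ is monotone, and commutes with translations and with the addition of constants. It is therefore nonexpansive and does not increase Lipschitz constants. Finally, $\psi^-\le\mathcal E_q\psi\le\psi^+$, and the hypothesis at $x$ gives $|\psi^\pm(x)-\psi(x)|\le\alpha$.
\end{proof}

\end{document}
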